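# Recovery of Projective Clusters from Random Input Streams by Neural Networks with Adaptive Delay and Signal Loss

Claude

*Autonomous unpublished manuscript*

**We prove that PART-D, the projective adaptive resonance network with adaptive delay and signal loss, can recover clusters that occupy only $O(\log m)$ of $m$ input dimensions. We study its fast-learning form on independent inputs drawn from a fixed number of separated, axis-parallel clusters of bounded width, possibly with outliers. Coordinates are independent within each source, and the cluster dimensions are at most polylogarithmic in $m$ and comparable to the vigilance. If the vigilance exceeds an explicit multiple of $\log m$ and the cluster signals exceed the attenuated background by an explicit margin, one pass over polynomially many inputs identifies every subspace exactly and assigns almost all cluster points correctly, with high probability. Below a second multiple of $\log m$, spurious categories prevent recovery for $\exp(m^{c})$ inputs. For equally likely clusters in a uniform background, our upper and lower bounds on the critical vigilance and on the exponent of the learning time agree to leading order as the similarity window shrinks. When outliers are present, so do the bounds on the critical signal loss.**

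## 1 Introduction

A sensory system meets its stimuli one at a time, without labels, and most features of a stimulus have no bearing on its category. Which features matter depends on the category, and the categories are unknown. Can a network that only matches, competes, and resets find both the categories and their features?

Adaptive resonance theory (ART) describes how a network forms stable categories in real time (Carpenter & Grossberg, 1987). Aggarwal, Procopiuc, Wolf, Yu, and Park (1999) introduced projective clustering, in which each cluster has its own small set of relevant coordinates. Cao and Wu (2002, 2004) combined these ideas in the PART network. Wu, Zivari-Piran, Hunter, and Milton (2011) then showed that its selective signaling can arise from two physiological effects: dissimilar signals are delayed, and delayed signals are attenuated. Their theorems describe how the resulting network, PART-D, responds to one input.

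The purpose of these networks is to find clusters over many inputs. To our knowledge, the evidence that they do so is numerical, and no recovery theorem is known for either network. The choice of vigilance remains a recognized difficulty for ART in general (Brito da Silva, Elnabarawy, & Wunsch, 2019).

Guarantees are available for algorithms that can revisit the data. Procopiuc, Jones, Agarwal, and Murali (2002) observed that a logarithmic number of points from one cluster reveals its subspace, and they searched for such a discriminating set by independent random trials. Olson and Lyons (2010) reduced the cost of this search. Chen and Moitra (2019) learn the related mixtures of subcubes from moments. These analyses do not apply to a network in which each input goes to one neuron and every failed trial remains as a competitor.

Here we determine conditions under which PART-D succeeds and conditions under which it fails. Consider separated clusters of width at most $\sigma$, each of probability $\pi<1$, whose irrelevant coordinates are uniform on $[0,1]$. Here $\sigma$ is the similarity window of the network. Under the assumptions of section 3, as $m\to\infty$ and then $\sigma\to0$, the critical vigilance and the exponent of the learning time are, to leading order,

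$$\rho_*=\frac{\log(1/\pi)}{\log^2(1/\sigma)}\,\log m,\qquad \nu_*=\frac{\log(1/\pi)}{\log(1/\sigma)}. \tag{1.1}$$

With outliers, there is also a threshold for the signal loss: the attenuated mean background signal must fall below the mean signal of every cluster.

The mechanism of success is the discriminating set of Procopiuc et al., and $\nu_*$ has the form of the exponent in the Monte Carlo algorithms. We show that the unmodified network carries out this search despite interference among its neurons, and we locate the vigilance at which the interference stops it.

Section 2 describes the network, and section 3 describes the data. Section 4 states the results and proves the recovery theorem. Section 5 proves the converse, and section 6 discusses what remains open.

## 2 The PART-D Network on an Input Stream

**2.1 One Learning Trial.** Let $u\in[0,1]^m$ be the output of the input layer. A committed cluster neuron $j$ has a subspace $D_j\subseteq\{1,\dots,m\}$ and a template $(w_{ji})_{i\in D_j}$. We call $|D_j|$ its *size*. Its matched coordinates are

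$$M_j(u)=\{i\in D_j:\ |u_i-w_{ji}|\le\sigma\}.$$

Matched signals arrive without delay. The others acquire the delay $E$ and are attenuated by $\ell=e^{-\alpha E}\in(0,1]$, where $\alpha$ is the rate of signal loss. Up to a common factor, the bottom-up input to neuron $j$ is its *score*,

$$T_j(u)=\frac{\sum_{i\in D_j}g(u_i,w_{ji})}{L-1+|D_j|},\qquad g(x,w)=\begin{cases}x&\text{if }|x-w|\le\sigma,\\ \ell x&\text{otherwise,}\end{cases}\tag{2.1}$$

where $L>0$. With vigilance $\rho\ge1$ and learning rate $\lambda\in[0,1]$, a trial proceeds as follows:

1. Neuron $j$ *accepts* $u$ if $|M_j(u)|\ge\rho$. Otherwise it is reset.
2. The accepting neuron of largest score *wins*, with ties broken by index. Its subspace becomes $M_j(u)$, and on this set its template becomes $(1-\lambda)w_{ji}+\lambda u_i$.
3. If no neuron accepts, $u$ *founds* a new neuron with subspace $\{1,\dots,m\}$ and template $u$. This counts as a win for that neuron.

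This is the fast-learning rule given by theorems 1 and 2 and equations 3.8 to 3.10 of Wu et al. (2011). We take it as the definition of the network. Initially no neuron is committed, and the supply of uncommitted neurons is unlimited.

**2.2 Successive Trials.** A rough calculation explains equation 1.1. Suppose an irrelevant coordinate matches with probability $q$. A new neuron accepts nearly everything and keeps a fraction $q$ of its coordinates at each win. It is exhausted after about $r=\log m/\log(1/q)$ wins, unless they all came from one cluster. Thus, about $\pi^{-r}$ neurons must be tried. However, each failed neuron continues to accept inputs with probability about $q^\rho$, so recruitment nearly stops after about $q^{-\rho}$ neurons. The critical vigilance balances these two numbers.

## 3 Input Streams with Hidden Projective Clusters

The inputs $u^1,u^2,\dots$ are independent and identically distributed. Each has a hidden label $a\in\{0,1,\dots,k\}$, chosen with probability $\pi_a$, where $\pi_1\ge\dots\ge\pi_k>0$. Label 0 denotes outliers and is omitted if $\pi_0=0$. We write $P_a$ for the law of an input with label $a$, and we assume the following:

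H1: Under each $P_a$, the coordinates are independent. Coordinate $i$ takes values in a set $W_i\subseteq[0,1]$ that is either an interval or a finite set with gaps larger than $\sigma$. (Templates therefore stay in $W_i$.)

H2: Cluster $a\ge1$ has a subspace $S_a$ with $\rho\le|S_a|\le b\rho$. For $i\in S_a$, there is a closed interval $I_{ai}\subseteq[0,1]$ of length at most $\sigma$ with $P_a(u_i\in I_{ai})=1$. Put $S_0=\emptyset$ and $S=\bigcup_aS_a$.

H3: There are constants $0<q_-\le q<1/2$ such that $P_a(|u_i-w|\le\sigma)\le q$ for $i\notin S_a$ and $w\in W_i$. For $i\notin S$, this probability is at least $q_-$, and the law of $u_i$ has mean $\mu$ and does not depend on the label.

H4: There is $\eta<1/b$ such that $P_{a'}(\operatorname{dist}(u_i,I_{ai})\le2\sigma)\le\eta$ whenever $i\in S_a$ and $a'\ne a$.

The subspaces may overlap. We let $m\to\infty$ with $\rho\le(\log m)^A$ for some $A\ge1$. The numbers $k,\pi_a,b,q,q_-,\eta,\mu,A,\sigma,\ell,L,\lambda$ are fixed. *With high probability* means with probability tending to 1.

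The following quantities govern success:

$$\kappa=\max_{1\le a\le k}\frac{\pi_0+\pi_a+\dots+\pi_k}{\pi_a},\qquad \nu_+=\frac{\log\kappa}{\log(1/q)},$$

$$q_+=\min_{q\le\xi\le1}\xi\left(1-\eta+\frac\eta\xi\right)^b,\qquad v_a=\frac1{|S_a|}\sum_{i\in S_a}\min I_{ai}. \tag{3.1}$$

Since $b\eta<1$, differentiation at $\xi=1$ gives $q_+<1$. Taking $\xi=\max\{q,b\eta\}$ gives $q\le q_+\le e\max\{q,b\eta\}$. Without outliers, $\kappa\le k$, however unequal the cluster probabilities are.

The quantities that govern failure are

$$p=\sup_m\,\max_{i\in S}\,\sup_{w\in W_i}P(|u_i-w|\le\sigma),\qquad \nu_-=\frac{\min\{\log\frac1p,\ \frac12\log\frac1{3q}\}}{\log(1/q_-)}, \tag{3.2}$$

where $P=\sum_a\pi_aP_a$.

## 4 Performance of PART-D on Input Streams

We call the network *$\beta$-blind* if every neuron of size less than $m^\beta$ has a subspace disjoint from $S$.

**Theorem 1.** *Assume H1 to H4 and*

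$$\liminf_{m\to\infty}\frac{\rho\log(1/q_+)}{\log m}>\nu_+, \tag{4.1}$$

$$\liminf_{m\to\infty}\ \min_{a\ge1}v_a>\ell\mu+q. \tag{4.2}$$

*Let $\epsilon>0$ be sufficiently small and $N=\lceil m^{\nu_++\epsilon}\rceil$. With high probability, after $N$ inputs there are neurons $J_1,\dots,J_k$ with the following properties:*

*i. Exact subspaces: $D_{J_a}=S_a$, and $w_{J_ai}\in I_{ai}$ for all $i\in S_a$.*

*ii. Correct assignment: $J_a$ has won no input of another label and all but $o(N)$ of the inputs of label $a$.*

*iii. Identification by use: Every other neuron has won $o(N)$ inputs. Hence $J_1,\dots,J_k$ are the $k$ most frequent winners.*

**Theorem 2.** *Assume H1 to H4. Each of the following conclusions holds with high probability:*

*iv. Too few inputs: For $0<\epsilon<\nu_-$, there is a constant $\beta>0$ such that the network is $\beta$-blind throughout the first $m^{\nu_--\epsilon}$ inputs.*

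*v. Too little vigilance: If $\limsup\rho\log(1/q_-)/\log m<\nu_-$, there is a constant $\beta>0$ such that the network is $\beta$-blind throughout the first $\exp(m^\beta)$ inputs.*

*vi. Too little loss: If equation 4.1 holds, $\pi_0>0$, and $\limsup v_a+\sigma<\ell\mu$ for some $a\ge1$, then among the first $N$ inputs, with $N$ as in theorem 1, every neuron wins only $o(N)$ inputs of label $a$.*

*Parts iv and v remain true without H4 and with the bounds on $|S_a|$ replaced by $|S|=m^{o(1)}$.*

The two theorems meet for data with a uniform background.

**Corollary 1.** *Let all clusters have probability $\pi<1$. Assume H1 and H2, that $u_i$ is uniform on $[0,1]$ under $P_a$ for $i\notin S_a$, and that intervals $I_{ai}$ of different clusters on a shared coordinate are more than $2\sigma$ apart. Define $\rho_*$ and $\nu_*$ by equation 1.1. For every $\zeta\in(0,1)$ and every sufficiently small fixed $\sigma$, the following hold with high probability:*

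- *If $\rho\ge(1+\zeta)\rho_*$ and all $v_a\ge\ell/2+3\sigma$, then parts i to iii hold for some $N\le m^{(1+\zeta)\nu_*}$.*
- *For some $\beta>0$, the network is $\beta$-blind for $m^{(1-\zeta)\nu_*}$ inputs. If $\rho\le(1-\zeta)\rho_*$, it is $\beta$-blind for $\exp(m^\beta)$ inputs.*
- *If $\rho\ge(1+\zeta)\rho_*$, $\pi_0>0$, and some $v_a\le\ell/2-2\sigma$, then the conclusion of part vi holds.*

**Proof.** We have $q=2\sigma$, $q_-=\sigma$, $\eta=5\sigma$, $\mu=1/2$, $\kappa=1/\pi$, and $\pi\le p\le\pi+2\sigma$. As $\sigma\to0$, the ratios $\nu_\pm/\nu_*$ and $\log q_\pm/\log\sigma$ tend to 1. Apply theorems 1 and 2. ∎

Every neuron has size at least $\rho$. In the setting of the corollary, $\rho_*$ is therefore also the critical cluster dimension: no vigilance recovers a subspace of dimension at most $(1-\zeta)\rho_*$ in polynomial time.

The bounds can also coincide at a fixed resolution. Let the background be uniform on $Q$ levels, let cluster $a$ take a further level of its own on $S_a$, and let all levels be more than $2\sigma$ apart. If each cluster has probability $\pi$ with $3/Q\le\pi^2<1$, then $q_-=q_+=1/Q$ and $\nu_-=\nu_+=\log(1/\pi)/\log Q$. Under equation 4.2, the critical vigilance is then $(1+o(1))\log(1/\pi)\log m/\log^2Q$.

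**4.1 Proof of Theorem 1.** We show that many neurons are recruited in circumstances where the coordinates in $S$ do not affect who wins. We then change the labels of the inputs won by such a neuron and bound the resulting change in probability.

Throughout, $c$ and $C$ are positive constants independent of $m$, and $m$ is large. The probability estimates we use are collected in the appendix. Let $\xi$ attain the minimum in equation 3.1. Take $\epsilon$ so that the left side of equation 4.1 exceeds $\nu_++3\epsilon$. Let $H$ be the binary entropy function, with natural logarithms. For every sufficiently small fixed $\delta>0$,

$$N\left(e^{H(\delta)}\xi^{-\delta}q_+\right)^\rho\le m^{-\epsilon},\qquad \kappa^r\le Cm^{\nu_++\epsilon/2},\quad r:=2+\frac{\log m}{\log\frac1{q+\delta}}. \tag{4.3}$$

Put

$$N_0=\lceil m^{\nu_++3\epsilon/4}\rceil,\quad s_0=(\log m)^{A+2},\quad s_1=s_0^{10},\quad \delta_1=\frac{\delta}{4(b+\delta)}.$$

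Then $|S|=o(s_0)$ and $\rho\ge c\log m$. A neuron is *large* if its size exceeds $s_1$ and *small* otherwise.

For $a\ge1$, a neuron is *$a$-pure* if every input it has won has label $a$. No neuron is called 0-pure. An $a$-pure neuron retains $S_a$, has $w_{ji}\in I_{ai}$ there, and accepts every input of label $a$. Hence there is at most one at any time. It *represents* $a$ if, in addition, $|D_j\setminus S_a|\le\delta\rho$.

The only coordinates of $S_a$ on which neuron $j$ can match an input of label $a$ are those in

$$K_{ja}=\{i\in D_j\cap S_a:\ \operatorname{dist}(w_{ji},I_{ai})\le\sigma\}.$$

In particular, winning an input of label $a$ cannot enlarge $K_{ja}$. A state of the network is *sound for $a$* if

$$\sum_{j\text{ not }a\text{-pure}}\xi^{-|K_{ja}|}\le m^{\epsilon/2}N(1-\eta+\eta/\xi)^{b\rho}. \tag{4.4}$$

It is *sound* if this holds for every label.

An input of label $a$ *stalls* if some neuron that does not represent $a$ has $|M_j|>(1-\delta_1)|D_j|$. It is *deviant* if the representative of another label accepts it, or if some neuron of size at least $s_0$ violates

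$$\tfrac12q_-|D_j|\le|M_j\setminus S|\le|M_j|\le(q+\delta)|D_j|,\qquad \ell\mu-\delta\le T_j\le\ell\mu+q+\delta. \tag{4.5}$$

**Lemma 1.** *Limited interference: In a state sound for $a$, an input of label $a$ stalls with probability at most $m^{-c}$. Moreover, the following event $\Omega$ has high probability: up to time $N$, all states are sound and no input is deviant, and for $N'\in\{N_0,N\}$, at most $N'm^{-c}$ of the first $N'$ inputs stall. Equation 4.2 is not needed.*

**Proof.** For $a\ge1$, let $\Gamma_a(u)$ count the $i\in S_a$ with $\operatorname{dist}(u_i,I_{ai})\le2\sigma$. By H1, H2, and H4,

$$\mathbb E_{a'}\,\xi^{-\Gamma_a}\le(1-\eta+\eta/\xi)^{b\rho},\qquad a'\ne a. \tag{4.6}$$

If $j$ is not $a$-pure, let $u$ be the last input of another label that it won. Just after that win, its template was within $\sigma$ of $u$ on $D_j$. Thus $|K_{ja}|\le\Gamma_a(u)$. Different neurons give different inputs, so at every time up to $N$, the sum in equation 4.4 is at most the sum of $\xi^{-\Gamma_a(u^t)}$ over the $t\le N$ with label other than $a$. Markov's inequality gives soundness for $a$ with probability at least $1-m^{-\epsilon/2}$. For $a=0$, the sum is at most $N$.

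By Hoeffding's inequality, a neuron of size at least $s_0$ violates equation 4.5 with probability at most $Ce^{-cs_0}$. The representative of $a$ accepts $u$ only if $\Gamma_a(u)\ge(1-\delta)\rho$. For another label, equations 4.6 and 4.3 bound this probability by $(\xi^{-\delta}q_+)^\rho\le m^{-\epsilon}/N$. A union bound excludes deviant inputs.

Now let the input have label $a$, and let $j$ be a neuron of size $d\ge\rho$ that is not $a$-pure. Each coordinate outside $K_{ja}$ matches with probability at most $q\le\xi$. There are at most $e^{H(\delta)d}$ ways to choose $d-\lfloor\delta d\rfloor$ coordinates, so

$$P_a(|M_j|>(1-\delta)d)\le\left(e^{H(\delta)}\xi^{1-\delta}\right)^d\xi^{-|K_{ja}|}.$$

The base is less than 1, and we may replace $d$ by $\rho$. By equations 4.3 and 4.4, the sum over $j$ is at most $m^{-\epsilon/2}$.

An $a$-pure neuron that does not represent $a$ has $d'>\delta\rho$ coordinates outside $S_a$. Except with probability $e^{-d'/8}\le m^{-c}$, at least $d'/4\ge\delta_1|D_j|$ of them fail to match. This proves the first assertion. Markov's inequality, with a smaller $c$, bounds the number of stalls. ∎

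The *youth* of a neuron runs from its founding input through the input that makes it small. A win is *routine* if the winner represents the label of the input. The following facts hold as long as no input has been deviant:

(a) When a neuron is founded, all others have size less than $s_0$, since otherwise one would accept. Hence youths are disjoint.

(b) A neuron wins between $c\log m$ and $r$ inputs in a completed youth. Hence there are at most $1+Ct/\log m$ neurons at time $t$.

(c) A representative remains a representative.

(d) A win that is not routine, founding, or a stall multiplies the winner's size by at most $1-\delta_1$. A neuron has at most $C\log m$ such wins, and at most $C\log\log m$ of them while it is small.

We now use the signal loss. By equation 4.2, we may choose $\delta$ so that $v_a\ge\ell\mu+q+4\delta$ for all $a\ge1$. If $J$ represents $a$, $y$ is large, and $u$ is a nondeviant input of label $a$, then

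$$T_J(u)\ge\frac{|S_a|v_a}{L-1+|S_a|+\delta\rho}\ge v_a-2\delta\ge T_y(u)+\delta. \tag{4.7}$$

Thus, a large neuron wins no such input.

**Lemma 2.** *Rarity of near ties: Suppose that neuron $y$ has size $d>s_1$ and all others have size less than $s_0$. Let $G(u)$ be the largest score of another accepting neuron, or $-\infty$ if there is none. For every label $a$,*

$$P_a\big(|T_y(u)-G(u)|\le s_0/d\big)\le(\log m)^{-4}.$$

**Proof.** Let $R$ be a uniformly random subset of $D_y\setminus S$ of size $h=\lceil d^{2/3}\rceil$. Obtain $u'$ from $u$ by resampling the coordinates in $R$. If $G(u')<G(u)$, then $R$ meets the subspace of the first neuron attaining $G(u)$. This has probability at most $2hs_0/d$. The pair $(u,u')$ is exchangeable, so $G(u)\ne G(u')$ with probability at most $4hs_0/d$.

Given $R$ and $u'$, the quantity $(L-1+d)T_y(u)$ is a constant plus a sum of $h$ independent variables in $[0,1]$. Their variances are bounded below by equation A.1. By the Berry–Esseen theorem, $|T_y(u)-G(u')|\le s_0/d$ has probability at most $Cs_0/\sqrt h$. The two bounds total at most $Cs_0d^{-1/3}\le(\log m)^{-4}$. ∎

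Let $U_t$ be the set of labels that have not been represented at any time up to $t$. The search is *open* at time $t$ if $U_t$ contains a cluster label. In that case, let $a_t$ be the least such label. By the definition of $\kappa$,

$$\pi(U_t):=\sum_{a\in U_t}\pi_a\le\kappa\pi_{a_t}. \tag{4.8}$$

If the search is open at time $t-1$ and $u^t$ has its label in $U_{t-1}$, we define a *shadow* $\tilde u^t$ with label $a=a_{t-1}$. It agrees with $u^t$ outside $S$, and its coordinates in $S$ are drawn afresh from $P_a$. When $|U_{t-1}|=1$, we simply put $\tilde u^t=u^t$. Given the past and given that it is defined, the shadow has law $P_a$. Shadows do not affect the network. Let $\mathcal F_t$ record the labeled inputs and shadows up to time $t$.

A time $t$ with a shadow is *sensitive* if, in the state at time $t-1$, one of the following holds:

S1: $|U_{t-1}|\ge2$, and $\tilde u^t$ would be won by a small neuron whose subspace meets $S$.

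S2: The state is as in lemma 2, and $u^t$ or $\tilde u^t$ produces the near tie described there.

S3: No neuron accepts $\tilde u^t$, although rejection by all neurons has $P_a$-probability less than $(\log m)^{-3}$.

A youth is *crowded* if it contains more than $\sqrt{\log m}$ nonroutine wins by other neurons. A completed youth is *regular* if:

- it lasts at most $(\log m)^2$ inputs, is not crowded, and contains no sensitive time;
- from just before its first input to its end, the search is open and $U_t$ is constant;
- from time 0 to its end, all states are sound and no input is deviant.

**Lemma 3.** *Sustained recruitment: With high probability, either the search has closed by time $N_0$, or at least $cN_0/\log m$ regular youths have begun by then.*

**Proof.** Work on $\Omega$, and suppose the search is open at time $N_0$. Let $n$ be the number of neurons at that time. With high probability, every cluster label has appeared at least $\pi_kN_0/2$ times, and one of these labels has had no routine win. By fact (d), $n\ge cN_0/\log m$. We show that only $o(n)$ of the $n$ youths fail to be regular.

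*Step 1: Exceptions other than S1.* At most $k+1$ youths are unfinished or contain a change of $U_t$. At most $N_0/(\log m)^2$ are too long. The expected number of times satisfying S2 or S3 is at most $3N_0/(\log m)^3$, so with high probability there are at most $N_0/(\log m)^2$. During a youth all other neurons are small. By fact (d) and the bound on stalls, the number of crowded youths is at most

$$Cn\log\log m/\sqrt{\log m}. \tag{4.9}$$

*Step 2: Few neurons retain a coordinate of $S$.* Call a neuron *marked* if, at the end of its youth, its subspace meets $S$ and $|U_t|\ge2$.

Suppose $|U_t|\ge2$. For $i\in S$ and $w\in W_i$, an input conditioned to have its label in $U_t$ satisfies $|u_i-w|>\sigma$ with probability at least $c$. If some $a\in U_t$ has $i\notin S_a$, this follows from H3. Otherwise take distinct $a,a'\in U_t$. Either $\operatorname{dist}(w,I_{ai})>\sigma$, and label $a$ never matches, or label $a'$ matches with probability at most $\eta$ by H4.

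Fix a founding time and $i\in S$. Observe the later inputs with labels in the current $U_t$, for as long as $|U_t|\ge2$ and the new neuron retains $i$. Let $h=\lfloor c\log m\rfloor$ be a lower bound for the number of nonfounding wins in a youth. By Azuma's inequality, the probability that we observe at least $h$ inputs, with at most $\sqrt{\log m}$ mismatches at $i$ among the first $h$, is at most $m^{-c}$.

This event occurs for some $i\in S$ whenever a marked neuron has an uncrowded youth. Indeed, all its wins have labels in $U_t$ by equation 4.7, and each observed mismatch in its youth must be a nonroutine win of another neuron. Summing over founding times and $i$, we find that with high probability there are at most $N_0m^{-c}$ such neurons. Hence the number of marked neurons also obeys the bound 4.9.

*Step 3: Exceptions of type S1.* Let $X$ count the times $t\le N_0$ at which $|U_{t-1}|\ge2$ and an actual input of label $a_{t-1}$ is won by a small neuron whose subspace meets $S$. These are nonroutine wins of marked neurons. By fact (d),

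$$X\le Cn(\log\log m)^2/\sqrt{\log m}+N_0m^{-c}=o(n).$$

By equation 4.8, the conditional probability of S1 at each time is at most $\kappa$ times the conditional probability that $X$ increases. By Azuma's inequality, with high probability S1 occurs at most $\kappa X+N_0^{2/3}=o(n)$ times. ∎

**Lemma 4.** *Conversion of a regular youth: Let $\Delta=\lceil2(\log m)^2\rceil$. Uniformly in $t<N_0$,*

$$P(U_{t+\Delta}\ne U_t\mid\mathcal F_t)\ge m^{-\nu_+-\epsilon/2-o(1)}\,P(\text{a regular youth begins at }t+1\mid\mathcal F_t).$$

**Proof.** Condition on $\mathcal F_t$, and assume the probability on the right is positive. Write $a=a_t$ and $U=U_t$, and let $y$ be the neuron founded at time $t+1$. Start a second copy of the network from the state at time $t$. At time $t'>t$, give it the input $\hat u^{t'}=\tilde u^{t'}$ if $y$ wins $u^{t'}$ and the shadow is defined, and $\hat u^{t'}=u^{t'}$ otherwise.

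*Step 1: During a regular youth, the two copies have the same winners.* If $|U|=1$, the copies coincide. Suppose $|U|\ge2$.

If an existing neuron won the first shadow, its subspace would avoid $S$, because S1 fails. It would then accept $u^{t+1}$, which is impossible. The second copy therefore founds a neuron $\hat y$.

Assume the winners have agreed so far. Then $y$ and $\hat y$ agree outside $S$, and all other neurons are identical in the two copies. Let $u$ be the next input, $\tilde u$ its shadow if defined, and $d=|D_y|$. By equation 4.5, both $y$ and $\hat y$ accept both $u$ and $\tilde u$. Their scores on these inputs differ from one another by at most

$$C|S|/d<\min\{s_0/d,\ \delta\}. \tag{4.10}$$

If $y$ loses $u$, it loses by at least $\delta$ when the label is represented, by equation 4.7. Otherwise it loses by more than $s_0/d$, because S2 fails. In either case $\hat y$ loses $u$ to the same neuron.

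If $y$ wins $u$, the label lies in $U$, and the shadow is defined. Suppose $G(\tilde u)>T_y(\tilde u)+s_0/d$. Since S1 fails, the neuron that would win $\tilde u$ has a subspace disjoint from $S$. It accepts $u$ with the same score, which exceeds $T_y(u)$ by equation 4.10. This is a contradiction. Since S2 fails, we must have $G(\tilde u)<T_y(\tilde u)-s_0/d$, and $\hat y$ wins $\tilde u$. The induction is complete.

Let $\mathcal B_h$ be the set of labeled sequences of length $h$ that, from the state at time $t$, have these effects:

- Exactly one neuron is founded, by the first input. It wins at most $r$ inputs and ends $a$-pure with size at most $2s_1$.
- At most $k+\sqrt{\log m}$ other neurons win an input.
- The final state is sound for $a$.

For a regular youth of length $h$, the sequence given to the second copy lies in $\mathcal B_h$. The last property holds because $\hat y$ does not contribute to equation 4.4 and the other neurons agree in the two copies.

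*Step 2: Change of measure.* Let $O_{t'}$ be the event that $y$ is founded at time $t+1$, that $U_{t'-1}=U$, and that through time $t'$ the neuron $y$ wins only labels in $U$ and wins exactly when $\hat y$ does. Let $O_t$ be the sure event. Let $V$ be the set of labeled inputs that the second copy would give to $\hat y$ at time $t'$. This set is determined by the earlier inputs to that copy. For any function $\phi\ge0$, equation 4.8 gives

$$\begin{aligned}\mathbb E[\phi(\hat u^{t'})\mathbf 1_{O_{t'}}\mid\mathcal F_{t'-1}]&\le\mathbf 1_{O_{t'-1}}\left(\pi(U)\int_V\phi\,dP_a+\int_{V^c}\phi\,dP\right)\\&\le\mathbf 1_{O_{t'-1}}\int\phi\,\kappa^{\mathbf 1_V}\,dP.\end{aligned}$$

Apply this inequality successively from $t'=t+h$ down to $t+1$. A sequence in $\mathcal B_h$ collects at most $r$ factors $\kappa$, so

$$P(\text{a regular youth of length }h\text{ begins at }t+1)\le\kappa^rP\big((u^{t+1},\dots,u^{t+h})\in\mathcal B_h\big). \tag{4.11}$$

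*Step 3: From a pure neuron to a representative.* A regular youth can begin at time $t+1$, and its first shadow is then rejected by all neurons. By fact (a) and the failure of S3, all sizes at time $t$ are less than $s_0$, and an input of label $a$ is rejected by all neurons of that state with probability at least $(\log m)^{-3}$.

Suppose the actual inputs form a sequence in $\mathcal B_h$. Let $\mathcal J$ be the set of neurons that win during this sequence, including the new one. Call a further input *favorable* if it has label $a$, does not stall, and is rejected by all neurons outside $\mathcal J$. Those neurons are unchanged since time $t$. By lemma 1, the next input is favorable with probability at least

$$\pi_a\left((\log m)^{-3}-m^{-c}\right)\ge(\log m)^{-4}.$$

A favorable input is won by a member of $\mathcal J$, because the pure neuron accepts it. It preserves soundness for $a$, so the same bound applies to the following input.

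Until $a$ is represented, each favorable input multiplies the size of a member of $\mathcal J$ by at most $1-\delta_1$. Hence $C\sqrt{\log m}\log\log m$ consecutive favorable inputs suffice for $a$ to be represented. Such a run has probability $m^{-o(1)}$. Therefore, for each $h\le(\log m)^2$,

$$P(U_{t+\Delta}\ne U_t)\ge m^{-o(1)}P\big((u^{t+1},\dots,u^{t+h})\in\mathcal B_h\big).$$

Sum equation 4.11 over these $h$, and use equation 4.3. ∎

**Lemma 5.** *Completion of learning: With high probability, every cluster has a representative at time $N_0$, and these representatives satisfy parts i to iii at time $N$.*

**Proof.** The set $U_t$ changes at most $k$ times, so $U_{t+\Delta}\ne U_t$ for at most $k\Delta$ values of $t$. By lemma 4, the expected number of regular youths begun by time $N_0$ is at most

$$m^{\nu_++\epsilon/2+o(1)}=o(N_0/\log m).$$

By Markov's inequality and lemma 3, the search has closed by time $N_0$ with high probability. On $\Omega$, the representatives $J_a$ persist until time $N$.

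After time $N_0$, an input of label $a\ge1$ cannot found a neuron or be won by a large one. By facts (b) and (d), the number of inputs of label $a$ not won by $J_a$ is at most

$$N_0+CN\log\log m/\log m+Nm^{-c}=o(N).$$

This proves part ii. Any other neuron has no routine wins, so it wins at most $1+C\log m+Nm^{-c}$ inputs. This proves part iii.

Finally, fix $a\ge1$ and $i\notin S_a$. While $i\in D_{J_a}$, each input has label $a$ and mismatches $w_{J_ai}$ with conditional probability at least $\pi_a/2$. Except with probability $e^{-cN}$, either $i$ is dropped or at least $\pi_aN/4$ such inputs occur between times $N_0$ and $N$. By part ii, $J_a$ would win one of them and drop $i$. A union bound over $a$ and $i$ proves part i. ∎

## 5 Proof of Theorem 2

For parts iv and v, we must control the network when almost every input is taken by an old neuron. This requires relative estimates for the rare inputs that reach the newest neuron.

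Fix $0<\epsilon<\nu_-$. For a small constant $\beta>0$, put

$$n_0=\lceil m^{\nu_--\epsilon}\rceil,\quad s=m^{2\beta},\quad N_1=\lfloor\exp(m^\beta)\rfloor,\quad \chi=e^{-s}.$$

Call a state *separated* if its subspaces are pairwise disjoint and disjoint from $S$. The empty state is separated.

When a neuron $y$ is founded, let $O$ be the union of the older subspaces. The *free* coordinates of $y$ are those in $D_y\setminus(O\cup S)$. We call $y$ *young* while it has at least $m^{10\beta}$ of them. By Hoeffding's inequality, except with probability $CN_1^2e^{-cs}=o(1)$, two statements hold at every time up to $N_1$:

- Every neuron of size at least $s$ accepts the input.
- At least a fraction $(1-\beta)q_-$ of the free coordinates of a young neuron match.

We stop the process at time $N_1$, or just before the first failure of either statement.

Suppose $y$ is founded in a separated state with fewer than $n_0$ neurons. All older neurons have size less than $s$. Since $\nu_-\le1/2$, the neuron $y$ starts with at least $m/2$ free coordinates. No neuron is founded while $y$ is young, and $y$ is still young after

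$$r_1=\left\lfloor\frac{\log(m^{1-10\beta}/2)}{\log\frac1{(1-\beta)q_-}}\right\rfloor=(1-O(\beta))\frac{\log m}{\log(1/q_-)}$$

further wins. We bound the probability that it achieves these wins and keeps a given $i\in S\cup O$.

If $i\in S$, put $B=S$ and $p_i=p$, and call an input *active* if $y$ wins it. If $i\in O$, let $j$ be the older neuron that held $i$ when $y$ was founded, and let $B$ be the subspace of $j$ at that time. Put $p_i=3q$. In this case, call an input active if $y$ wins it, or if $j$ wins it with $|M_j|\le\frac34|D_j|$. In both cases $|B|\le s$.

Consider a time at which $y$ is young and $i\in D_y$, and condition on the past. Let

$$Y=\sum_{i'\in D_y\setminus B}g(u_{i'},w_{yi'}).$$

Let $Z$ be $L-1+|D_y|$ times the largest score of an accepting older neuron, excluding $j$ if $i\in O$. Put $Z=-\infty$ if there is none. By separation, $(Y,Z)$ is independent of the coordinates in $B$, and $Z$ does not depend on the free coordinates. Condition on all coordinates except the free ones. The part of $Y$ that remains random has variance at least $cm^{10\beta}$, so equation A.2 gives

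$$P(Y\ge Z-s)\le(1+o(1))P(Y>Z)+\chi. \tag{5.1}$$

If $y$ wins, then $Y\ge Z-s$. Coordinate $i$ matches independently of this last event, with probability at most $p$ if $i\in S$ and at most $q$ if $i\in O$.

Conversely, $y$ accepts except with probability at most $\chi$. If it accepts and $Y>Z$, then the winner is $y$, or possibly $j$ when $i\in O$. In the latter case, Markov's inequality gives $|M_j|\le\frac34|D_j|$ with probability at least $1-4q/3\ge1/3$, independently of $(Y,Z)$. Thus, the input is active with probability at least $P(Y>Z)-\chi$ if $i\in S$, and at least $\frac13P(Y>Z)-\chi$ if $i\in O$. With equation 5.1, this yields

$$P(y\text{ wins and }i\text{ matches})\le(p_i+o(1))P(\text{active})+C\chi. \tag{5.2}$$

The probability that an active input ever occurs at a time when its conditional probability is less than $\sqrt\chi$ is at most $N_1\sqrt\chi$. At all other times, equation 5.2 shows that an active input is a win for $y$ that preserves $i$ with conditional probability at most $(1+\beta)p_i$.

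Neuron $j$ can win at most $r_2=\lceil\log s/\log(4/3)\rceil=O(\beta\log m)$ active inputs. If $i$ survives $r_1$ wins of $y$, then at least $r_1$ of the first $r_1+r_2$ active inputs are wins for $y$ that preserve $i$. For $\beta$ sufficiently small, the probability of survival is therefore at most

$$\binom{r_1+r_2}{r_1}\big((1+\beta)p_i\big)^{r_1}+N_1\sqrt\chi\le\begin{cases}m^{\epsilon/2-\nu_-}&\text{if }i\in S,\\ m^{\epsilon/2-2\nu_-}&\text{if }i\in O.\end{cases}$$

Take also $\beta<\epsilon/2$. The sum of these bounds over coordinates and over the first $n_0$ neurons is at most

$$n_0|S|\,m^{\epsilon/2-\nu_-}+n_0^2\,s\,m^{\epsilon/2-2\nu_-}=o(1).$$

By induction, with high probability the state is separated again whenever one of the first $n_0$ neurons ceases to be young. The network is thus $\beta$-blind up to time $N_1$, as long as it has at most $n_0$ neurons. Each input founds at most one neuron, so part iv follows.

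For part v, choose $\epsilon$ so that $q_-^\rho\ge m^{2\epsilon-\nu_-}$. Neuron $n_0+1$ would have to be founded in a separated state with $n_0$ neurons. In such a state, the neurons accept independently, each with probability at least $q_-^\rho$. The probability of such a founding by time $N_1$ is at most

$$N_1(1-q_-^\rho)^{n_0}\le\exp(m^\beta-m^\epsilon)=o(1).$$

This proves part v. The argument did not use H4, and it used the sizes of the cluster subspaces only through $|S|=m^{o(1)}$.

For part vi, we return to the notation of section 4.1 and work on $\Omega$. An outlier that arrives when there is no large neuron either founds a neuron or is a nonroutine win of a small one. By facts (b) and (d), there are $o(N)$ such outliers. Since $\pi_0>0$, Azuma's inequality shows that with high probability a large neuron is present at all but $o(N)$ times.

Choose $\delta$ so that $v_a+\sigma+2\delta<\ell\mu-\delta$. On an input of label $a$, a representative $J$ of $a$ has score

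$$T_J\le\frac{|S_a|(v_a+\sigma)+\delta\rho}{L-1+|S_a|}\le v_a+\sigma+2\delta.$$

By equation 4.5, it loses to any large neuron. There are thus only $o(N)$ routine wins of label $a$. By fact (d), each neuron also has only $o(N)$ nonroutine wins. This proves part vi. ∎

## 6 Conclusion

For the input streams of section 3, the learning rule of PART-D suffices to find projective clusters of logarithmic dimension, without storing past inputs and without knowing the subspaces. Vigilance and signal loss have distinct roles. Vigilance keeps failed neurons from claiming every input before a successful neuron appears. Signal loss lets a neuron that has learned a cluster defeat a new neuron that accepts everything. It thereby removes learned clusters from the search, which is why rare clusters do not raise $\nu_+$ above $\log k/\log(1/q)$ when there are no outliers.

The results are asymptotic and concern the fast-learning rule. They do not show that the delay differential equations, at fixed time constants, follow this rule over an entire stream. Theorem 1 also does not assert that a subspace is retained forever, since a sufficiently rare chance match can erode it. For a fixed window $\sigma$, or for clusters of unequal probability, the constants in theorems 1 and 2 need not agree. Closing this gap, and allowing dependent coordinates or subspaces that are not parallel to the axes, remain open problems.

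## Appendix: Probability Estimates

We use the inequalities of Hoeffding (1963) and Azuma (1967) in the following form. A supermartingale that starts at 0 and has increments bounded by $K$ in absolute value exceeds $x>0$ after $h$ steps with probability at most $\exp(-x^2/(2hK^2))$.

For $i\notin S$ and $w\in W_i$,

$$\operatorname{Var}g(u_i,w)\ge(1-2q)(\ell\sigma/2)^2. \tag{A.1}$$

Indeed, if $g(u_i,w)$ lies in a given interval of length $\ell\sigma$, then $u_i$ lies in one of two intervals of length at most $\sigma$. By H3, this has probability at most $2q$. Apply this to the interval centered at the mean.

Now let $X$ be a sum of independent variables in $[0,1]$, with variance $v$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem states that the distribution function of $(X-\mathbb EX)/\sqrt v$ differs from $\Phi$ by at most $C/\sqrt v$. Cramér's theorem, in the form proved by Feller (1943) for bounded summands that need not be identically distributed, implies that as $v\to\infty$,

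$$P(X-\mathbb EX>x\sqrt v)=(1+o(1))(1-\Phi(x))$$

uniformly over such sums and over $0\le x\le v^{1/7}$. By the Berry–Esseen theorem, this also holds uniformly for $x<0$. It follows that, uniformly in $z$,

$$P(X\ge z-v^{1/4})\le(1+o(1))P(X>z)+\exp(-v^{1/4}). \tag{A.2}$$

To see this, put $x=(z-\mathbb EX)/\sqrt v$. If $x\le v^{1/7}$, replacing $x$ by $x-2v^{-1/4}$ changes $1-\Phi(x)$ by a factor $1+o(1)$. If $x>v^{1/7}$, the left side is at most $2\exp(-v^{2/7}/8)$, which is less than $\exp(-v^{1/4})$ for large $v$.

## References

Aggarwal, C. C., Procopiuc, C., Wolf, J. L., Yu, P. S., & Park, J. S. (1999). Fast algorithms for projected clustering. In *Proceedings of the 1999 ACM SIGMOD International Conference on Management of Data* (pp. 61–72). New York: ACM Press.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal, 19*, 357–367.

Brito da Silva, L. E., Elnabarawy, I., & Wunsch, D. C. (2019). A survey of adaptive resonance theory neural network models for engineering applications. *Neural Networks, 120*, 167–203.

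Cao, Y., & Wu, J. (2002). Projective ART for clustering data sets in high dimensional spaces. *Neural Networks, 15*, 105–120.

Cao, Y., & Wu, J. (2004). Dynamics of projective adaptive resonance theory model: The foundation of PART algorithm. *IEEE Transactions on Neural Networks, 15*, 245–260.

Carpenter, G. A., & Grossberg, S. (1987). A massively parallel architecture for a self-organizing neural pattern recognition machine. *Computer Vision, Graphics, and Image Processing, 37*, 54–115.

Chen, S., & Moitra, A. (2019). Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *Proceedings of the 51st ACM Symposium on Theory of Computing*. New York: ACM Press. arXiv:1803.06521.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Transactions of the American Mathematical Society, 54*, 361–372.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

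Olson, C. F., & Lyons, H. J. (2010). Simple and efficient projective clustering. In *Proceedings of the International Conference on Knowledge Discovery and Information Retrieval*. SciTePress.

Procopiuc, C. M., Jones, M., Agarwal, P. K., & Murali, T. M. (2002). A Monte Carlo algorithm for fast projective clustering. In *Proceedings of the 2002 ACM SIGMOD International Conference on Management of Data* (pp. 418–427). New York: ACM Press.

Wu, J., Zivari-Piran, H., Hunter, J. D., & Milton, J. G. (2011). Projective clustering using neural networks with adaptive delay and signal transmission loss. *Neural Computation, 23*, 1568–1604.
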